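# Uniform convergence can miss the rate of generalization even in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan and Kolter showed that uniform convergence can be vacuous even when it is applied only to the classifiers that gradient descent outputs. With $m$ training examples and test error $\epsilon$, their linear example uses order $m\ln(m/\epsilon)$ parameters. We determine how much of this overparameterization is needed, and how much of the failure survives without it. Exactly $2m+1$ parameters are necessary and sufficient for their conclusion to hold at every $\epsilon$. With $d\ll m$ parameters, the max-margin classifier generalizes at rate $d/m$, but its tightest uniform convergence bound can be larger by a factor of order $\ln(m/d)/\ln\ln(m/d)$. We find the exact leading constant, and the gap appears on one fixed distribution in $\mathbb R^3$. For a majority vote of $t\ge3$ such classifiers, the worst-case factor has order $\ln\ln(m/d)$ if $d\ge t+2$, and is bounded if $d\le t+1$. In particular, two-sided uniform convergence cannot prove the optimal PAC rate of majority-of-three, even with full knowledge of the algorithm and the distribution.

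## 1 Introduction

When can uniform convergence explain why a learning algorithm generalizes? A bound over a whole hypothesis class may be loose merely because the class contains hypotheses that the algorithm never selects. Nagarajan and Kolter [14] removed this source of looseness by defining the *tightest algorithm-dependent uniform convergence bound*, $\epsilon_{\text{unif-alg}}$. It ranges only over the outputs of one algorithm on typical samples from one distribution. They then gave an overparameterized linear classifier with test error at most $\epsilon$ and $\epsilon_{\text{unif-alg}}\ge1-\epsilon$.

Their result raises two questions. How many parameters does such an example need? And is uniform convergence adequate once the examples far outnumber the parameters? VC theory rules out a vacuous bound in that regime. But [14] asks more of an explanation: by their criterion (e), a bound must also match the rate at which the generalization error falls with the sample size. We answer both questions for linear classifiers, with matching upper and lower bounds.

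**Contributions in detail.** Let $d\ge3$ be the dimension, and put

$$r=\lfloor (d-1)/2\rfloor .$$

Our first result is that, as the test error tends to zero, the largest possible value of $\epsilon_{\text{unif-alg}}$ tends to exactly $\min\{1,r/m\}$ (Theorem 2.1). The learner of [14] attains this value, and so does the max-margin classifier. No learner of linear classifiers exceeds it on any distribution.

Our second set of results concerns separable data with $m\gg d$, at a fixed confidence level (Theorems 3.1–3.3). Each learner below has generalization error $O(d/m)$. The number $t\ge3$ of voters is odd and fixed.

| Learner | Worst-case $\epsilon_{\text{unif-alg}}$ |
|---|---|
| Max-margin classifier | $(1+o(1))\,\dfrac rm\cdot\dfrac{\ln(m/d)}{\ln\ln(m/d)}$ |
| Vote of $t$ max-margin classifiers, $d\ge t+2$ | $\Theta\!\left(\dfrac dm\ln\ln\dfrac md\right)$ |
| Vote of $t$ max-margin classifiers, $d\le t+1$ | $O(d/m)$ |

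The distributions attaining the first two rates do not depend on $m$. The $\ln\ln$ upper bound holds for every VC class.

### 1.1 Related Work

**Vacuous algorithm-dependent bounds.** The linear example of [14] assumes $d=\Omega(m\ln(m/\delta)+m\ln(1/\epsilon))$. Glasgow et al. [7] treat near-max-margin classifiers with $d$ a large constant multiple of $m$. They also treat one-sided bounds, which we do not. In their regime of failure, their linear test error guarantee reaches $\epsilon$ only when $d=\Omega(m\ln(1/\epsilon))$. Theorem 2.1 removes the dependence on $\epsilon$ and gives the exact threshold. Related failures for interpolating predictors [3, 15, 18] also concern overparameterized models.

**Bounds over a whole class.** Kontorovich and Larsen [9] show that the logarithmic factors in VC bounds are needed for the class of all halfspaces. They place points in convex position in separate coordinate blocks, as we do. The order $\frac dm\ln(m/d)/\ln\ln(m/d)$ appears as a class-wide deviation rate in [19]. Lower bounds over a whole class can select a bad hypothesis after seeing the sample. Ours must obtain it as a typical output of a specified learner.

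**Optimal PAC learners.** The optimal rate $d/m$ is attained by Hanneke's vote [8], by the hard-margin SVM [4], and by majority-of-three [1, 16]. There is also a $\ln\ln$ lower bound in [1], for the *test error* of a vote trained on overlapping samples. Ours concerns disjoint samples, where the test error is optimal and the loss is due to uniform convergence alone.

**Borrowed tools.** We use the bad-dataset argument of [14], the moment curve [6], the sampling argument of Clarkson and Shor [5], and the grouping of points by their probability of misclassification from [1]. Using the dual set system to control a bounded number of voters follows [11, 13].

## 2 Vacuous bounds vs. parameter count

**Preliminaries.** A real-valued hypothesis $h$ errs on $(x,y)$ if $yh(x)\le0$. We write $\mathcal L_{\mathcal D}(h)$ for its error under $\mathcal D$, and $\hat{\mathcal L}_S(h)$ for its error on a dataset $S$. A deterministic learner maps $S\sim\mathcal D^m$ to $h_S$. Throughout, $0<\delta<1/2$, and we make the usual measurability assumptions of VC theory.

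**Definition 2.1** ([14]). The **generalization error** $\epsilon_{\text{gen}}(m,\delta)$ is the least number that bounds $\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_S(h_S)$ with probability at least $1-\delta$. The **tightest algorithm-dependent uniform convergence bound** is

$$\epsilon_{\text{unif-alg}}(m,\delta)=\inf_{\mathcal S:\ \mathcal D^m(\mathcal S)\ge1-\delta}\ \ \sup_{S,S'\in\mathcal S}\ \big|\mathcal L_{\mathcal D}(h_S)-\hat{\mathcal L}_{S'}(h_S)\big| .$$

**Setup.** A linear classifier $h(x)=w\cdot x$ sees an example only through $z=yx$. We therefore describe distributions by the law of $z$. Labeled data are recovered by drawing an independent uniform sign $y$ and setting $x=yz$. A distribution is *separable* if some $w$ has $w\cdot z>0$ almost surely. We consider two learners.

- The **one-pass learner** of [14] outputs $w_S=\sum_{z\in S}z$.
- The **max-margin learner** outputs the shortest $w_S$ with $w_S\cdot z\ge1$ for all $z\in S$. On separable data, gradient descent on the logistic loss with a small step size converges to $w_S$ in direction [17].

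**Theorem 2.1.** *Let $d\ge3$, $m\ge1$ and $0<\epsilon<1$.*

*(a) For each of the two learners, there is a separable distribution on $\mathbb R^d$ such that, with probability at least $1-\delta/2$, the training error is zero and the test error is at most $\epsilon$, while*

$$\epsilon_{\text{unif-alg}}(m,\delta)\ge\min\{1,r/m\}-\epsilon .$$

*(b) Take any distribution and any learner of linear classifiers in $\mathbb R^d$ whose test error is at most $\epsilon$ with probability at least $1-\delta/2$. Then*

$$\epsilon_{\text{unif-alg}}(m,\delta)\le\frac rm+\frac{9+m^{-1}\ln(2/\delta)}{\ln(1/\epsilon)} .$$

Thus $d=2m+1$ gives $\epsilon_{\text{gen}}\le\epsilon$ and $\epsilon_{\text{unif-alg}}\ge1-\epsilon$ for every $\epsilon$. If $d\le2m$, then $r\le m-1$, and (b) excludes such an example for small test error. Part (b) is also informative at a fixed $\epsilon$: once $m\ge\ln(2/\delta)$, such an example needs $d\ge(2-O(1/\ln(1/\epsilon)))\,m$.

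**Proof outline.** Put most examples on the moment curve $(1,c,\dots,c^{2r})$, so that a classifier is a polynomial in $c$. Such a polynomial can be negative on any $r$ tiny intervals and positive elsewhere. We add rare *steering examples*, which are rescaled coefficient vectors of these polynomials, with the intervals placed at random. The scaling makes one steering example determine the learner's output. The centers of its intervals are misclassified, yet they are distributed exactly like fresh examples.

For (b), the upper bound theorem for polytopes implies that halfspaces cut only about $n^r$ small subsets from $n$ separable points. A ghost-sample argument turns this count into the bound. The proof is in Appendix B.

## 3 Provable failure without overparameterization

When $m\gg d$, a learner with error $O(d/m)$ makes $O(d)$ mistakes on a fresh dataset of size $m$. Uniform convergence can certify this rate only if every typical output makes $O(d)$ mistakes on *every* typical dataset. We show that this number can grow without bound while $d$ stays fixed.

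### 3.1 Max-margin classifier

On every separable distribution, the max-margin learner has $\epsilon_{\text{gen}}\le d/(\delta m)$ (Lemma A.2). Put

$$U(m,d)=\frac rm\cdot\frac{\ln(m/d)}{\ln\ln(m/d)} .$$

**Theorem 3.1.** *For every $\xi\in(0,1)$ there is $C=C(\xi,\delta)$ such that the max-margin learner satisfies the following in every dimension $d\ge3$.*

*(a) On every separable distribution, $\epsilon_{\text{unif-alg}}(m,\delta)\le(1+\xi)U(m,d)$ for all $m\ge Cd$.*

*(b) There is one separable distribution on which $\epsilon_{\text{unif-alg}}(m,\delta)\ge(1-\xi)U(m,d)$ for all $m\ge Cd$.*

**Proof outline.** We use steering examples at infinitely many scales, with rarer examples having smaller norm. At sample size $m$, the shortest one determines the classifier. That classifier errs on $r$ random cells, each of mass slightly below $1/m$. A typical dataset has cells holding about $\ln m/\ln\ln m$ points. By symmetry, the fullest cells are uniformly located, so we can couple them to be the cells where the classifier errs.

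**Remark 3.1.** Part (b) also holds for Hanneke's optimal learner [8] with max-margin voters. Every example lies in at least two thirds of its subsamples, so the vote inherits these mistakes (Appendix D).

### 3.2 Majority votes

Independently trained classifiers seldom err on the same random cell. One might therefore expect a vote to restore uniform convergence. Whether it does depends on the dimension.

**Setup.** Consider any hypothesis class whose error sets $\{(x,y):yh(x)\le0\}$ have VC dimension $d\ge1$. For binary classes this is the usual VC dimension, and for linear classifiers it is the dimension of the space. Assume that some hypothesis has zero error under $\mathcal D$. Fix a *consistent* learner, meaning one that returns a member of the class with zero training error.

For odd $t$, the **$t$-vote** runs this learner on $t$ disjoint parts of $S$ of size $\lfloor m/t\rfloor$ and outputs the pointwise median. It errs exactly when at least $s=(t+1)/2$ voters err.

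Each example defines the set of hypotheses that err on it. Let $d^*$ be the VC dimension of this dual family. It satisfies $d^*<2^{d+1}$ [2].

**Theorem 3.2.** *For odd $t\ge3$ there is $C=C(t,\delta)$ such that, in the setup above and for $m\ge Cd$, the $t$-vote satisfies $\epsilon_{\text{gen}}(m,\delta)\le Cd/m$ and*

$$\epsilon_{\text{unif-alg}}(m,\delta)\le C\,\frac dm\ln\ln\frac md .$$

*If $t>2d^*$, then $\epsilon_{\text{unif-alg}}(m,\delta)\le Cd/m$.*

The bound on $\epsilon_{\text{gen}}$ is due to [1]. The next theorem shows that the $\ln\ln$ factor is necessary, and identifies the dimension at which it first appears.

**Theorem 3.3.** *For odd $t\ge3$ there are $c,C>0$, depending only on $t$ and $\delta$, such that the following holds for linear classifiers in $\mathbb R^d$, $d\ge3$.*

*(a) If $d\le t+1$, then on every separable distribution, the $t$-vote of every consistent learner has $\epsilon_{\text{unif-alg}}(m,\delta)\le Cd/m$ for all $m\ge Cd$.*

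*(b) If $d\ge t+2$, then there is one separable distribution on which the $t$-vote of max-margin classifiers has*

$$\epsilon_{\text{unif-alg}}(m,\delta)\ge c\,\frac dm\ln\ln\frac md\qquad\text{for all }m\ge Cd .$$

So uniform convergence recovers the optimal rate of majority-of-three in $\mathbb R^4$, and cannot do so in $\mathbb R^5$.

**Proof outline.** For (b), we exchange the roles of points and polynomials. A voter is now a random point of the moment curve. An example is a polynomial that is negative on $s$ intervals, which takes dimension $2s+1=t+2$. View these intervals as the sides of a box. The example defeats the vote whenever its box contains the positions of $s$ voters. We arrange for a typical dataset to contain a nested chain of boxes whose widths shrink doubly exponentially. The chain has length of order $\ln\ln m$, and a uniform point of its last box has exactly the law of $s$ independent voters.

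For Theorem 3.2, we show that each doubly exponential scale contributes only $O(d)$ mistakes. For (a), we apply the counting argument of Theorem 2.1(b) to the voters. It shows that all their joint mistakes lie in a fixed region of mass $O(d/m)$.

**Remark 3.2.** Our hard distributions are noiseless and bounded, but their examples have widely varying norms and very small margins. The theorems describe the worst case and make no claim about natural data.

## 4 Conclusion and Future Work

For linear classifiers, the vacuous bounds of [14] require two parameters per example as the test error vanishes. A gap in rates requires only three parameters in total, and it persists for optimal PAC learners.

Theorem 3.2 limits any further strengthening. Every fixed VC class has a learner with $\epsilon_{\text{unif-alg}}=O(1/m)$ and test error $O(1/m)$, so no gap growing with $m$ can hold for all learners. The constant in that bound depends on $d^*$. We leave open whether some learner achieves both bounds with $Cd/m$, where $C$ depends only on $\delta$.

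## References

1. I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT 2024. arXiv:2403.08831.
2. P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
3. P. Bartlett, P. Long. Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*, 2021.
4. O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
5. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
6. D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, 1963.
7. M. Glasgow, C. Wei, M. Wootters, T. Ma. Max-margin works while large margin fails: generalization without uniform convergence. arXiv:2206.07892.
8. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
9. A. Kontorovich, K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.
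10. C. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 1968.
11. J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.*, 2004.
12. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
13. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
14. V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS 2019.
15. J. Negrea, G. K. Dziugaite, D. Roy. In defense of uniform convergence. ICML 2020.
16. D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614.
17. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
18. L. Zhou, D. Sutherland, N. Srebro. On uniform convergence and low-norm interpolation learning. NeurIPS 2020.
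19. Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

## A Useful Lemmas

We begin with a form of the bad-dataset argument of [14].

**Lemma A.1.** *Let $S,S'$ be jointly distributed datasets whose two laws average to $\mathcal D^m$. If $\hat{\mathcal L}_{S'}(h_S)-\mathcal L_{\mathcal D}(h_S)\ge u$ with probability greater than $2\delta$, then $\epsilon_{\text{unif-alg}}(m,\delta)\ge u$.*

*Proof.* If $\mathcal D^m(\mathcal S)\ge1-\delta$, then $\Pr[S\notin\mathcal S]+\Pr[S'\notin\mathcal S]\le2\delta$. So some outcome has both datasets in $\mathcal S$ and a gap of at least $u$. ∎

**Lemma A.2.** *On separable data, the max-margin learner has the following properties.*

*(i) The vector $w_S$ is a nonzero nonnegative combination of the examples, and $\mathbb E\,\mathcal L_{\mathcal D}(h_S)\le d/(m+1)$.*

*(ii) If $z_*\in S$ satisfies $z\cdot z_*\ge\|z_*\|^2$ for all $z\in S$, then every subsample containing $z_*$ has max-margin vector $z_*/\|z_*\|^2$.*

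*Proof.* (i) By the KKT conditions, the solution is a nonnegative combination of examples whose constraints are tight. By Carathéodory's theorem, $d$ of them suffice. Deleting any other example leaves the solution unchanged. So a sample of size $m+1$ has at most $d$ leave-one-out mistakes, and exchangeability gives the bound.

(ii) The stated vector is feasible, and $w\cdot z_*\ge1$ forces $\|w\|\ge1/\|z_*\|$. ∎

**The moment curve.** Fix $k\ge1$. For $c\in[1,2]$ let $\phi(c)=(1,c,\dots,c^{2k})$. For intervals $J_i=[a_i,b_i]\subset[1/2,3]$, let $\psi(J_1,\dots,J_k)\in\mathbb R^{2k+1}$ be the coefficient vector defined by

$$\phi(c)\cdot\psi(J_1,\dots,J_k)=\prod_{i=1}^k(c-a_i)(c-b_i).\tag{1}$$

This is positive if $c$ lies in none of the intervals. It is negative if $c$ is interior to one interval and outside the others.

The coordinates of $\psi$ alternate in sign. The first is positive and the last is $1$. Hence, for some $M=M(k)$ and all choices of arguments,

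$$1\le\phi\cdot\phi'\le M,\qquad 1\le\psi\cdot\psi'\le M.\tag{2}$$

Any distribution on positive multiples of these vectors is separable, because all their first coordinates are positive.

**Small sets that capture random points.** Call a family $\mathcal E$ of sets **$(A,V)$-thin** if, for every distribution $\nu$, integer $k>V$ and $\epsilon>0$,

$$\pi:=\Pr_{z_1,\dots,z_k\sim\nu}\big[\exists E\in\mathcal E:\ \nu(E)\le\epsilon,\ z_1,\dots,z_k\in E\big]\le A^k\epsilon^{k-V}.$$

**Lemma A.3.** *(i) Fix a Boolean function of $t$ sets, and apply it to all $t$-tuples from a family of VC dimension $d$. The resulting family is $(6e^t,td)$-thin.*

*(ii) For $d\ge3$, the halfspaces $\{z\in\mathbb R^d:w\cdot z\le0\}$ are $(2100,r)$-thin.*

*Proof.* We may assume $\epsilon<1$. Draw $n=k+\lfloor k/\epsilon\rfloor$ points, so that $n\ge2k$ and $k/n\le\epsilon$. Let $T$ bound the number of index sets of size at most $3k$ that $\mathcal E$ cuts from $n$ such points.

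Suppose the event defining $\pi$ holds for the first $k$ points, with witness $E$. By Markov's inequality, $E$ contains at most $2k$ of the other points with probability at least $1/2$. After a random permutation, the first $k$ points lie in a given index set of size at most $3k$ with probability at most $(3k/n)^k$. Therefore

$$\pi\le2T(3k/n)^k.\tag{3}$$

(i) We have $\sum_{i\le d}\binom ni\le(n/k)^d\sum_i k^i/i!\le e^k(n/k)^d$. Sauer's lemma gives $T\le e^{tk}(n/k)^{td}$, and (3) gives the claim.

(ii) First suppose that $w_0\cdot z>0$ almost surely for some $w_0$. Note that $k\ge r+1\ge d/2$, so $n\ge d$.

Choose one $w$ for each index set being counted. Replacing it by $w-\eta w_0$ for small $\eta>0$ preserves its index set and makes all its inner products with the points nonzero. We may then rescale the points into the hyperplane $w_0\cdot z=1$ and perturb them there, so that any $d$ are linearly independent.

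Each index set now corresponds to a cell of the arrangement of the hyperplanes $z_i^\perp$. The closure of this cell is a pointed cone, so it has an extreme ray. That ray is orthogonal to exactly $d-1$ points and negative on at most $3k$ points. Each such ray borders at most $2^{d-1}$ cells.

We count these rays as in [5]. Keep each point independently with probability $1/2$, and let $N$ be the number kept. A ray *survives* if its $d-1$ orthogonal points are kept and its negative points are not. This has probability at least $2^{-(d-1)-3k}$.

If $N\ge d$, the surviving rays give distinct facets of the convex hull of the kept points. By the upper bound theorem [12], a $(d-1)$-dimensional polytope with at most $N$ vertices has at most $2\binom Nr$ facets. The same bound on survivors holds when $N=d-1$, where at most two survive, and when $N<d-1$, where none do. Since $N\le n$,

$$T\le 2^{2(d-1)+3k}\cdot2\binom nr\le\tfrac12(128e)^k(n/k)^r .$$

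By (3), $\pi\le1044^k\epsilon^{k-r}$.

Now let $\nu$ be arbitrary. The claim is trivial unless $\epsilon\le1/2$ and some halfspace $E_0$ has $\nu(E_0)\le\epsilon$. Conditioning on the complement of $E_0$ gives a separable distribution and at most doubles masses. Summing over the number $j$ of points in $E_0$,

$$\pi\le\sum_{j=0}^k\binom kj\epsilon^j\cdot2088^{k-j}\epsilon^{k-j-r}=2089^k\epsilon^{k-r}.$$

When $k-j\le r$, the factor $2088^{k-j}\epsilon^{k-j-r}$ is at least one, so it still bounds the conditional probability. ∎

**Corollary A.4.** *Let $\mathcal E$ be $(A,V)$-thin, let $k>V$, and let $R$ be a fixed set with $\nu(R)\le b$. Draw $m$ independent points from $\nu$. The probability that some $E\in\mathcal E$ with $\nu(E\cap R)\le a$ has at least $k$ of them in $E\cap R$ is at most*

$$\binom mk A^k a^{k-V}b^V .$$

*Proof.* Apply thinness to $\nu(\cdot\mid R)$. Each set of $k$ indices contributes at most $\nu(R)^kA^k(a/\nu(R))^{k-V}$. ∎

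## B Proof for Theorem 2.1

**Part (a).** Let $k=\min\{r,m\}$ and work in the first $2k+1$ coordinates. We will choose $\tau\in(0,1/2)$ small, and then $\Lambda$ large.

With probability $2^{-1/m}$, draw an *ordinary* example $z=\phi(c)$ with $c$ uniform on $[1,2]$. Otherwise draw a *steering* example

$$z=\Lambda^{\sigma u}\psi(J_1,\dots,J_k),\qquad J_i=[\theta_i-\tau,\theta_i+\tau].$$

Here $u$ is uniform on $(0,1)$ and the $\theta_i$ are uniform on $[1,2]$, all independently. We take $\sigma=1$ for the one-pass learner and $\sigma=-1$ for the max-margin learner.

*Generalization.* By (1) and (2), two independent examples have nonpositive inner product with probability at most $2k\tau$. Both learners output a nonzero nonnegative combination of the training examples. So the expected test error is at most $2km\tau$, and the training error is nonzero with probability at most $2km^2\tau$. Neither bound depends on $\Lambda$. For small $\tau$, Markov's inequality gives the first assertion.

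*The bad dataset.* A sample contains a steering example with probability exactly $1/2$. Draw $S$ conditioned on this event. Let $v=\psi(J_1,\dots,J_k)$ come from the steering example with the largest $u$, and let $\theta_1,\dots,\theta_k$ be its centers. Let $S'$ consist of $\phi(\theta_1),\dots,\phi(\theta_k)$ and $m-k$ fresh ordinary examples.

The centers are independent of the types of the examples and of their values of $u$. Hence $S'$ has the law $\mathcal D^m$ conditioned on containing no steering example. The laws of $S$ and $S'$ therefore average to $\mathcal D^m$.

With probability tending to one as $\tau\to0$, the intervals $J_i$ are disjoint and contain the parameter $c$ of no ordinary example in $S$. On this event, $v$ is positive on all of $S$ and negative on every $\phi(\theta_i)$.

Hold all these random variables fixed and let $\Lambda\to\infty$. For the one-pass learner, the selected example dominates the sum. For the max-margin learner, it eventually satisfies Lemma A.2(ii). In both cases the direction of $w_S$ tends to that of $v$, so $h_S$ eventually errs on $k$ points of $S'$.

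Also, $\Pr[\mathcal L_{\mathcal D}(h_S)>\epsilon]\le4km\tau/\epsilon$ under the conditioning. So for $\tau$ small and then $\Lambda$ large, the gap is at least $k/m-\epsilon$ with probability greater than $2\delta$. Lemma A.1 finishes the proof.

**Part (b).** Put $x=(9m+\ln(2/\delta))/\ln(1/\epsilon)$ and $k=r+\lceil x\rceil$. Let $\mathcal S$ consist of the datasets $S$ such that

- $\mathcal L_{\mathcal D}(h_S)\le\epsilon$, and
- every linear classifier of test error at most $\epsilon$ makes fewer than $k$ mistakes on $S$.

The second condition is automatic if $k>m$. Otherwise, by Corollary A.4 with $b=1$, it fails with probability at most $4200^m\epsilon^x\le\delta/2$. So $\mathcal D^m(\mathcal S)\ge1-\delta$, and

$$\epsilon_{\text{unif-alg}}(m,\delta)\le\max\{\epsilon,(k-1)/m\}.\tag{4}$$

Both terms are at most $(r+x)/m$, since $\epsilon\le1/\ln(1/\epsilon)$. ∎

## C Proofs for the upper bounds in Section 3

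### C.1 Theorem 3.1(a)

Let $N=m/d$, $\epsilon=2d/(\delta m)$ and $k=\lceil(1+\xi)r\ln N/\ln\ln N\rceil$. Define $\mathcal S$ by the two conditions just used. By Lemma A.2(i), the first fails with probability at most $\delta/2$. By Corollary A.4, the second fails with probability at most

$$\Big(\frac{2100\,e\,m\epsilon}{k}\Big)^k\epsilon^{-r}\le\Big(\frac{4200\,e\,d}{\delta k}\Big)^kN^r\le N^{-r(\xi-o(1))}.$$

The $o(1)$ is as $N\to\infty$, and is uniform in $d$ because $r\ge d/4$. For large $N$ this probability is below $\delta/2$, and (4) proves the claim. ∎

### C.2 Theorems 3.2 and 3.3(a)

Here $z$ denotes a labeled example. Let $n=\lfloor m/t\rfloor$, and let $p(z)$ be the probability that one voter errs on $z$. We use the conditional error bound for consistent learners from [1, Section 2]: every set $R$ of mass $b>0$ satisfies

$$\int_Rp\,d\mathcal D\le\frac{20d}{n}\max\{2,\log_2(ebn/d)\}.$$

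Take $R=\{p>q\}$ with $0<q\le1$, and put $x=bn/d$. Either $x\le1$, or $qx=O(x^{1/3})$. In both cases $x=O(q^{-3/2})$.

Let $E_S$ be the error set of the vote. At least two independent voters must err, so $\Pr[z\in E_S]\le t^2p(z)^2$. Moreover,

$$\int_{\{p\le q\}}p^2\,d\mathcal D\le\int_0^q2\lambda\,\mathcal D(p>\lambda)\,d\lambda .$$

Hence there is $K$ with $d\le K=O_t(d)$ such that, for all $q\in(0,1]$,

$$\mathcal D(p>q)\le\frac Kmq^{-3/2},\qquad \mathbb E\,\mathcal D(E_S\cap\{p\le q\})\le\frac Kmq^{1/2}.\tag{5}$$

Taking $q=1$ bounds the expected test error by $K/m$, which gives the bound on $\epsilon_{\text{gen}}$. For any fixed $q_0\in(0,1)$, Markov's inequality shows that the following holds with probability at least $1-\delta/2$:

$$\mathcal L_{\mathcal D}(h_S)\le\frac{4K}{\delta m},\quad\text{and }S\text{ has at most }\frac{4K}{\delta}q_0^{-3/2}\text{ points in }\{p>q_0\}.\tag{6}$$

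**The $\ln\ln$ bound.** Put $q_0=(\delta/20)^4$ and $q_{j+1}=q_j^2$, so that $\sum_jq_j^{1/4}\le\delta/10$. Let $J$ be the least index with $q_J^3\le d/m$. Then $J=O(\ln\ln(m/d))$.

Partition $\{p\le q_0\}$ into $R_j=\{q_{j+1}<p\le q_j\}$ for $j<J$, and $R_J=\{p\le q_J\}$. Set

$$a_j=Kq_j^{1/4}/m,\qquad b_j=Kq_j^{-3}/m .$$

We have $\mathcal D(R_j)\le b_j$, by (5) for $j<J$ and because $b_J\ge1$. By Lemma A.3(i), the possible error sets of the vote are $(A,V)$-thin with $A=6e^t$ and $V=td$. Let $k=\max\{13V+1,\lceil eAK\rceil\}=O_t(d)$.

Let $\mathcal S$ consist of the datasets that satisfy (6) and, for every $j\le J$, both of these conditions:

1. $\mathcal D(E_S\cap R_j)\le a_j$.
2. Every possible error set $E$ with $\mathcal D(E\cap R_j)\le a_j$ has fewer than $k$ points of $S$ in $E\cap R_j$.

By (5) and Markov's inequality, condition 1 fails with probability at most $q_j^{1/4}$. By Corollary A.4, condition 2 fails with probability at most

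$$(eAK/k)^k\,q_j^{(k-V)/4-3V}\le q_j^{1/4}.$$

Thus $\mathcal D^m(\mathcal S)\ge1-\delta$.

Take $S,S'\in\mathcal S$. Condition 1 for $S$ and condition 2 for $S'$ show that $h_S$ makes fewer than $k$ mistakes on $S'$ in each $R_j$. By (6), it makes $O_{t,\delta}(d)$ further mistakes and has test error $O_{t,\delta}(d/m)$. This proves the $\ln\ln$ bound.

**Many voters.** Suppose the dual family is $(A,V)$-thin for an integer $V<s$. The voters are $t$ independent draws from one law, and under that law the dual set of $z$ has mass $p(z)$. By Corollary A.4, the probability that *some* $z$ with $p(z)\le q_0$ is misclassified by $s$ voters is at most $\binom tsA^sq_0$.

Choose $q_0$ to make this $\delta/2$. Let $\mathcal S$ consist of the datasets that satisfy (6) and $E_S\subseteq\{p>q_0\}$. This set witnesses $\epsilon_{\text{unif-alg}}=O_{t,\delta}(d/m)$.

If $t>2d^*$, then $s>d^*$, and Lemma A.3(i) supplies the required thinness. This completes Theorem 3.2. For linear classifiers, the dual sets $\{w:w\cdot z\le0\}$ are halfspaces, so Lemma A.3(ii) gives $V=r$. If $d\le t+1$, then $s\ge d/2>r$. This proves Theorem 3.3(a). ∎

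## D Proofs for the lower bounds in Section 3

### D.1 Steering at every sample size

Let $P_1,P_2,\dots$ be distributions on a set of vectors satisfying $1\le v\cdot v'\le M$ for all pairs, including $v=v'$. Let $Q$ be a distribution with

$$\Pr_{v\sim P_n,\ z\sim Q}[v\cdot z\le0]=o(2^{-n}).\tag{7}$$

By continuity of measure, there is a positive nonincreasing sequence $\tau_n$ such that $\beta_n:=\Pr_{v\sim P_n,z\sim Q}[v\cdot z\le M\tau_n]$ is also $o(2^{-n})$.

Define $\mathcal D$ as follows. With probability $1/2$, draw an ordinary example from $Q$. Otherwise draw $u$ uniformly from $(0,1)$, set the *stage* $n=\lceil\log_2(1/u)\rceil$, draw $v\sim P_n$, and output the steering example

$$z=\rho(u)v,\qquad\rho(u)=\tau_ne^{-1/u}.$$

The *leader* of a sample is its steering example with the least $u$. Write $n_*$ and $v_*$ for its stage and vector. If there is no steering example, set $n_*=1$ and draw $v_*$ from $P_1$. Given $n_*$, the vector $v_*$ has law $P_{n_*}$.

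**Lemma D.1.** *As $m\to\infty$, the difference $n_*-\log_2m$ is bounded in probability. With probability $1-o(1)$, the max-margin vector of every subsample containing the leader is a positive multiple of $v_*$.*

*Proof.* Let $u_1<u_2$ be the two least values of $u$. The pair $(mu_1,mu_2)$ converges in law to the first two arrivals of a Poisson process of rate $1/2$. This proves the first claim, and shows that $1/u_1-1/u_2\to\infty$ in probability.

By Lemma A.2(ii), it suffices to show that $z\cdot v_*\ge M\rho(u_1)$ for every example $z$ other than the leader. A steering example satisfies

$$z\cdot v_*\ge\rho(u_2)\ge e^{1/u_1-1/u_2}\rho(u_1),$$

which is enough with probability $1-o(1)$. For ordinary examples, condition on all the types and values of $u$. Since $\rho(u_1)\le\tau_{n_*}$, the probability of a violation is at most $m\beta_{n_*}=(m2^{-n_*})(2^{n_*}\beta_{n_*})$. This tends to zero in probability. ∎

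We can generate $S\sim\mathcal D^m$ in three steps. First draw $n_*$. Then produce $v_*$ by any procedure whose conditional law given $n_*$ is $P_{n_*}$. Finally, draw $S$ from its conditional law given $(n_*,v_*)$. Both couplings below use the bad dataset in the second step.

In the next two lemmas, $N\to\infty$ and all sample sizes lie within a fixed constant factor of $N$. The error terms are uniform over such sizes. The distributions do not depend on $N$.

### D.2 A bad dataset for one classifier

**Lemma D.2.** *For every $k\ge1$ there is a separable distribution on $\mathbb R^{2k+1}$ under which samples $S,S'$ can be coupled as follows. For every fixed $\eta\in(0,1)$, with probability $1-o(1)$, the max-margin classifier of $S$ makes at least $k\lfloor(1-\eta)\ln N/\ln\ln N\rfloor$ mistakes on $S'$.*

*Proof.* Choose disjoint closed intervals $I_{n,i}\subset[1,2]$ of positive length, for $n\ge1$ and $1\le i\le k$. Cut $I_{n,i}$ into $B_n=\lceil2^n/n^2\rceil$ equal cells.

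For the midpoint $c$ of each stage-$n$ cell, let $Q$ give $\phi(c)$ mass $\kappa2^{-n}/\ln(n+1)$. These masses are summable, and $\kappa$ normalizes them. Let $P_n$ be the law of $\psi(J_1,\dots,J_k)$, where the $J_i$ are independent uniform cells of $I_{n,i}$. By (1), the probability in (7) is $k\kappa2^{-n}/\ln(n+1)$. So Section D.1 applies.

Draw $n=n_*$ and $S'$ independently. In each $I_{n,i}$, let $J_i$ be a cell holding the most ordinary examples of $S'$, with ties broken independently and uniformly. The law of the counts is invariant under separate permutations of the cells in each interval. Hence $v_*=\psi(J_1,\dots,J_k)$ has conditional law $P_n$. Complete $S$ as in Section D.1.

It remains to bound the counts. Put $L=\ln\ln N$ and $g=\lfloor(1-\eta)\ln N/L\rfloor$. With probability $1-o(1)$ we have $N/L\le2^n\le NL$. Fix such an $n$. Then $B_n=N^{1-o(1)}$. If $m'=|S'|$ and $\alpha$ is the probability of an ordinary example in a given stage-$n$ cell, then $m'\alpha$ is between $\Omega(L^{-2})$ and $O(1)$. So a given cell holds at least $g$ examples with probability at least

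$$(m'\alpha/g)^g(1-\alpha)^{m'}\ge N^{-1+\eta-o(1)}.$$

Multinomial counts $X_j$ satisfy $\Pr[\text{all }X_j<g]\le\prod_j\Pr[X_j<g]$ [10]. Each $J_i$ therefore holds at least $g$ examples, except with probability $\exp(-N^{\eta-o(1)})$. By (1) and Lemma D.1, all these examples are misclassified with probability $1-o(1)$. ∎

### D.3 A bad dataset for independent classifiers

**Lemma D.3.** *For every $s\ge2$ there are $c_s>0$ and a separable distribution on $\mathbb R^{2s+1}$ under which mutually independent samples $S_1,\dots,S_s$ can be coupled with a sample $S'$ as follows. With probability $1-o(1)$, at least $c_s\ln\ln N$ examples of $S'$ are misclassified by the max-margin classifiers of all of $S_1,\dots,S_s$.*

*Proof.* **Distribution.** Choose disjoint closed intervals $I_n\subset[1,2]$ of positive length. Let $P_n$ be the law of $\phi(c)$ with $c$ uniform on $I_n$.

Put $B_j=2^{(s+1)^j}$. For a tuple of stages $\mathbf n=(n_1,\dots,n_s)$, let $\ell=\max_in_i$. A *level-$j$ box* is a product $J_1\times\dots\times J_s$, where $J_i$ is one of $B_j$ equal cells of $I_{n_i}$. Each level refines the previous one. Call $j$ *admissible* for $\mathbf n$ if

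$$\sqrt\ell\le(s+1)^j\le\ell/2 .$$

To draw from $Q$, choose a *type* $(\mathbf n,j)$, with $j$ admissible, with probability

$$\kappa B_j2^{-\ell}\ell^{-s-2}.$$

Then choose a uniform level-$j$ box and output $\psi(J_1,\dots,J_s)$. At most $\ell^{s+1}$ types have a given $\ell$, and $B_j\le2^{\ell/2}$. So a normalizing constant $\kappa>0$ exists.

By (1), a vector from $P_n$ errs on an example of type $(\mathbf n,j)$ with probability at most $s/B_j$. It can do so only if $n$ occurs in $\mathbf n$. The probability in (7) is thus at most

$$\sum_{\ell\ge n}\kappa s\,2^{-\ell}/\ell=o(2^{-n}),$$

and Section D.1 applies.

**Coupling.** Independently draw $S'$ and the stages $\mathbf n$ of the $s$ leaders. Start with the box $W=\prod_iI_{n_i}$, and visit the admissible levels in increasing order.

At level $j$, find the first example of $S'$ of type $(\mathbf n,j)$ whose box lies inside the current box. Make its box the current one. If there is no such example, use a uniform level-$j$ sub-box and declare the step *failed*. At the end, draw $(c_1,\dots,c_s)$ uniformly from the current box.

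Condition on $\mathbf n$ and on the types of all examples in $S'$. The boxes of the ordinary examples are then independent and uniform, and different steps inspect different examples. So each step selects a uniform sub-box given the preceding steps. It follows that $(c_1,\dots,c_s)$ is uniform on $W$.

The pairs $(n_i,\phi(c_i))$ are therefore independent, and each has the law of a leader's stage and vector. Complete them independently to samples $S_1,\dots,S_s$.

**Length of the chain.** By Lemma D.1, with probability $1-o(1)$ we have $\frac12\log_2N\le\ell\le\log_2(N\ln N)$. Fix such an $\mathbf n$. For large $N$, the number of admissible levels is at least

$$\log_{s+1}(\sqrt\ell/2)-1\ge c_s\ln\ln N .$$

On entering level $j$, the current box is either $W$ or one of the $B_{j-1}^s=B_j^{s/(s+1)}$ boxes of the previous level. For each fixed such box, the number of type-$(\mathbf n,j)$ examples of $S'$ inside it is binomial, with mean at least

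$$\frac{|S'|}{2}\,\kappa B_j^{1/(s+1)}2^{-\ell}\ell^{-s-2}\ \ge\ 2^{\sqrt\ell/(s+1)}\,\ell^{-O(1)}.$$

A union bound over all admissible levels and all possible current boxes shows that some step fails with probability at most

$$\ell\,2^{\ell/2}\exp\!\big(-2^{\sqrt\ell/(s+1)}\ell^{-O(1)}\big)=o(1).$$

**Mistakes.** The sides of the first selected box are distinct cells, except with probability at most $s^22^{-\sqrt\ell}$. When they are distinct, the sides of each box in the chain have disjoint interiors. Almost surely, $c_i$ is then interior to the $i$th side and outside the other sides. By (1), every $\phi(c_i)$ errs on every example in the chain. Lemma D.1 transfers these mistakes to the max-margin classifiers. ∎

### D.4 Theorems 3.1(b) and 3.3(b)

Take $b$ copies of the distribution of Lemma D.2 or D.3 on disjoint blocks of coordinates, and mix them uniformly. The mixture is separable and does not depend on $m$. The max-margin problem splits into one problem for each block. Put $N=m/b$, and treat a single classifier as the case $t=s=1$.

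First assign the examples of $S$ and $S'$ to blocks, independently and uniformly. For a given block, Chebyshev's inequality shows that its counts in $S'$ and in each voter's sample lie in $[N/(4t),2N]$ with probability $1-o(1)$. On each such block, apply the relevant coupling to $S'$ and the first $s$ voters' samples, independently across blocks. Draw all remaining examples independently. Both $S$ and $S'$ then have law $\mathcal D^m$.

Each block produces the stated number of mistakes with probability $1-o(1)$, uniformly in $b$. By Markov's inequality, a $1-o(1)$ fraction of the blocks do so with probability $1-o(1)$. By Lemma A.2(i) or (5), the test error is $O_{t,\delta}(d/m)$ except with probability $(1-2\delta)/2$. For large $N$, both events hold together with probability greater than $2\delta$, so Lemma A.1 applies.

**Theorem 3.3(b).** Use Lemma D.3, whose dimension is $2s+1=t+2$, with $b=\lfloor d/(t+2)\rfloor$. Then $b\ge d/(2t+4)$ and $N\ge m/d$. Hence

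$$\epsilon_{\text{unif-alg}}\ge(1-o(1))\frac{b\,c_s\ln\ln N}{m}-O_{t,\delta}\Big(\frac dm\Big)\ge c\,\frac dm\ln\ln\frac md$$

once $m/d$ is large enough.

**Theorem 3.1(b).** Choose $k_0$ and then $d_0$, depending only on $\xi$, so that

$$k_0\lfloor d/(2k_0+1)\rfloor\ge(1-\xi/3)r\qquad\text{for all }d\ge d_0.$$

For $d\ge d_0$, use Lemma D.2 with $k=k_0$ and $b=\lfloor d/(2k_0+1)\rfloor$. For $d<d_0$, use $k=r$ and $b=1$. Only finitely many values of $k$ occur, and $d/b$ is bounded in terms of $\xi$. So all error terms are uniform in $d$ as $m/d\to\infty$. With $\eta=\xi/3$,

$$\epsilon_{\text{unif-alg}}\ge(1-\xi/3-o(1))\frac{bk}{m}\cdot\frac{\ln N}{\ln\ln N}-O_\delta\Big(\frac dm\Big)\ge(1-\xi)U(m,d)$$

once $m/d$ is large enough.

**Remark 3.1.** On a successful block, every subsample containing that block's leader makes the same mistakes, by Lemma D.1. These subsamples form a majority in Hanneke's vote. Its test error is $O_\delta(d/m)$ with the probability required above [8], so the same calculation applies. ∎
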